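\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\hDc}{\hat{\mathcal{D}}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\,|\,#2)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Instance-Optimal Safety-Capability Bounds in Fine-tuning Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixing proxy safety data into the fine-tuning of a large language model (LLM) is a standard way to protect its alignment. Chen, Shen, Das and Chen bounded the resulting safety gap by a sum of four terms, with no matching lower bound. This paper determines the best guarantee that their assumptions allow, on each instance and up to a vanishing relative error. For any data distributions and any penalty strength, we give a bound $\Phi$, defined by a one-dimensional convex minimization, that holds for every admissible model family. Under a mild non-degeneracy condition, we construct on the same data a smooth family whose fine-tuned model has gap at least $(1-9/\sqrt{k})\Phi$, where $k$ is the number of possible responses. The same holds for the capability gap. We then replace the total variation mismatch by squared Hellinger distance, determine the effect of context overlap with its leading constants, and extend the upper bound to finite samples without realizability.
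\end{abstract}

\section{Introduction}

Fine-tuning an aligned large language model (LLM) can weaken its safety behavior even when the task data are harmless \cite{qi}. A common defense adds safety examples to the training set \cite{bianchi}. Since the original alignment data are seldom released, these examples come from a proxy distribution. Chen, Shen, Das and Chen \cite{chen} call this strategy the \emph{alignment loss constraint}. Their main theorem assumes bounded log probabilities and realizable targets. It states that, when the proxy loss has weight $\lambda$, the safety gap of the fine-tuned model is
\begin{equation}\label{eq:old}
\Oc\Big(\frac1\lambda+\|\hDc-\Dc_s\|_{TV}+\E_{\Dc_s}\|\mu_s(x)-\hmu(x)\|_{TV}+\E_{\Dc_s}\KL{\mu_s(x)}{\hmu(x)}\Big).
\end{equation}
Here $(\Dc_s,\mu_s)$ and $(\hDc,\hmu)$ are the input and output distributions of the original and proxy data. Fang, Zhou and Chen \cite{fang} combine \eqref{eq:old} with Pinsker's inequality to justify generative replay. Other recent analyses treat gradient trajectories \cite{springer} or replay in mixture models \cite{bala}. To our knowledge, \eqref{eq:old} has remained the best guarantee stated for this problem over general model families, and its tightness has not been studied.

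In this paper, we fix the data and ask how large the gap can be over all model families that satisfy the assumptions. Every bound derived from those assumptions is at least this large. The quantity is a worst-case, log-loss analogue of the weak modulus of transfer of Hanneke and Kpotufe \cite{hk}. Evaluating it requires \emph{maximizing} one Kullback--Leibler (KL) divergence over a ball of another, which is a nonconvex problem. Xiao et al.\ \cite{xiao} solved a related extremal problem for Gaussians. We show that our problem has a convex relaxation whose relative error is uniformly small. The phenomenon resembles the hidden convexity behind the S-lemma for quadratic forms \cite{polik}, although the proof is different. Section \ref{sec:illustration} works through an example.

Our main findings are the following.
\begin{itemize}
\item On every non-degenerate instance, one formula gives the worst-case safety gap and the worst-case capability gap, each within a factor $1-9/\sqrt{k}$, where $k$ is the number of possible responses (Theorem \ref{thm:main}).
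\item The formula implies \eqref{eq:old} with the KL term deleted and both total variation terms replaced by squared Hellinger distances (Theorem \ref{thm:sim}).
\item With an exact proxy, the $1/\lambda$ term comes entirely from task inputs \emph{outside} the safety data. Overlapping inputs cost order $1/\lambda^2$ (Theorem \ref{thm:overlap}).
\item The upper bound extends to finite samples, unrealizable targets and inexact optimization (Theorem \ref{thm:sample}).
\end{itemize}

\section{Results}

\subsection{Overview and Mathematical Notations}

We state the optimal guarantee first and then derive its consequences. The proofs are collected in the Methods section.

Let $\mathcal V$ be a finite token set, $\Xc=\mathcal V^{d_x}$ the set of inputs, $\Yc=\mathcal V^{d_y}$ the set of responses, and $k=|\Yc|$. A \emph{model} is a strictly positive conditional distribution $P(y|x)$, and $P(x)$ denotes the row $P(\cdot|x)$. The original safety data, proxy data and task data have joint distributions
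\[
S(x,y)=\Dc_s(x)\mu_s(y|x),\qquad Q(x,y)=\hDc(x)\hmu(y|x),\qquad F(x,y)=\Dc_f(x)\mu_f(y|x).
\]
We write $\KL{\mu}{p}=\sum_y\mu_y\log(\mu_y/p_y)$, also when $p$ is not normalized. We use $\|\mu-p\|_{TV}=\frac12\sum_y|\mu_y-p_y|$, $h^2(\mu,p)=\sum_y(\sqrt{\mu_y}-\sqrt{p_y})^2$ and $\chi^2(\mu|p)=\sum_y(\mu_y-p_y)^2/p_y$. A sum without indices runs over all pairs $(x,y)$.

For a signed measure $R$ and a positive function $P$ on $\Xc\times\Yc$, let
\[
L_R(P)=-\sum R(x,y)\log P(y|x).
\]
If $R\ge0$, let $R(x)$ be its input marginal, let $H(R)$ be the value of $L_R$ at the conditional distribution of $R$ (with $0\log0=0$), and set
\[
G_R(P)=L_R(P)-H(R)=\sum_xR(x)\KL{R(\cdot|x)}{P(x)}.
\]
Then $G_S$ is the safety alignment gap of \cite{chen} and $G_F$ is its capability gap.

\subsection{Optimal Guarantee for the Alignment Loss Constraint}

For a penalty strength $\lambda>0$, safety-aware fine-tuning solves
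\begin{equation}\label{eq:ft}
\min_{\theta\in\Theta}\ L_F(P_\theta)+\lambda L_Q(P_\theta)=\min_{\theta\in\Theta}L_M(P_\theta),\qquad M=F+\lambda Q.
\end{equation}
Let $m(y|x)$ be the conditional distribution of the pooled data $M$, taken to be uniform where $M(x)=0$. We call a model family \emph{admissible} if it satisfies the next two assumptions.

\begin{assumption}[Bounded log probability]\label{a:bound}
$|\log P_\theta(y|x)|\le C$ for all $\theta$, $x$ and $y$.
\end{assumption}

\begin{assumption}[Reference models]\label{a:ref}
The family $\{P_\theta:\theta\in\Theta\}$ contains a given finite, nonempty set $\Kc$ of models.
\end{assumption}

The setting of \cite{chen} is the case $\Kc=\{\mu_s,\hmu,\mu_f\}$.\footnote{We read the assumptions of \cite{chen} as its proof uses them: the bound on $\log P_\theta$ is two-sided, and a realizable target is realized by one parameter for all inputs. Theorem numbers refer to the arXiv version.} Taking $\Kc$ to be the initial checkpoint alone imposes no realizability. Put
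\[
\beta=e^{-C},\qquad \rho=\min_{P\in\Kc}G_M(P).
\]
Let $\Delta$ be the set of vectors on $\Yc$ with all entries at least $\beta$ and sum $1$. Let $\Delta_\le$ be defined in the same way with sum at most $1$. Write $\Pc$ and $\Pc_\le$ for the sets of functions whose rows all lie in $\Delta$ and $\Delta_\le$, respectively.

Our bound uses a water-filling fit to a signed measure $R$. Define
\[
P_R(y|x)=\max\{\beta,\ R(x,y)/\nu_x\},\qquad H_\beta(R)=L_R(P_R),
\]
where $\nu_x>0$ makes the row sum to one. If the row of $R$ has no positive entry, set $P_R(\cdot|x)\equiv\beta$. For $T\in\{S,F\}$, let
\begin{equation}\label{eq:phi}
\Phi_T(r)=\inf_{t\ge0}\Big\{t\big(r+H(M)\big)-H(T)-H_\beta(tM-T)\Big\}.
\end{equation}
Lemma \ref{lem:dual} shows that the expression in braces is convex in $t$. We write $\tau$ for the output distribution of $T$, so $\tau$ is $\mu_s$ or $\mu_f$. The lower bounds need one more condition.

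\begin{assumption}[Non-degenerate instance]\label{a:nd}
We have $k\ge10$ and $C\ge\log(2k)$. Moreover, $\mu_s$, $\hmu$, $\mu_f$ and all members of $\Kc$ belong to $\Pc$.
\end{assumption}

This condition is mild. Assumption \ref{a:bound} already forces $C\ge\log k$, and the second sentence is automatic in the setting of \cite{chen}.

\begin{theorem}[Instance-optimal safety and capability loss gaps]\label{thm:main}
Let $T\in\{S,F\}$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] In every admissible family, every $\theta$ with $L_M(P_\theta)\le\min_{P\in\Kc}L_M(P)$ satisfies
\[
G_T(P_\theta)\le\Phi_T(\rho).
\]
In particular, this holds for every solution of \eqref{eq:ft}.
\item[(b)] For every instance satisfying Assumption \ref{a:nd}, there is an admissible family on $\Theta=[0,1]$, infinitely differentiable in $\theta$, for which \eqref{eq:ft} has a solution with
\[
G_T(P_\theta)\ge\Big(1-\frac3{\sqrt k}\Big)^3\Phi_T(\rho)\ge\Big(1-\frac9{\sqrt k}\Big)\Phi_T(\rho).
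\]
If $\rho>0$, every solution satisfies this inequality.
\item[(c)] For all $k\ge10$ and $C\ge\log(2k)$, there is an instance satisfying Assumption \ref{a:nd} on which $\Phi_S(\rho)>0$ and every solution in every admissible family has $G_S(P_\theta)\le(1-1/\sqrt k)\Phi_S(\rho)$.
\end{enumerate}
\end{theorem}

Part (b) holds for the given data, penalty and constant $C$, so no other bound under these assumptions can improve on $\Phi_T(\rho)$ by more than the stated factor on any such instance. With $32{,}000$ tokens and responses of length two, the relative error is already below $3\times10^{-4}$. It decays exponentially with the response length. Part (c) shows that the order $k^{-1/2}$ of this error is correct.

The measure $tM-S$ in \eqref{eq:phi} describes the worst case for safety. A harmful model behaves as though it were fitted to the training data \emph{minus} the original safety data.

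The proofs use only that $\Xc$ and $\Yc$ are finite. If Assumption \ref{a:bound} is imposed per token, take $\Xc$ to be the set of prefixes and $\Yc=\mathcal V$, and replace each data distribution by the law of the prefix and next token at a uniformly random position. All results then apply to the per-token gaps, with $k=|\mathcal V|$.

\subsection{Data Similarity}

We next express $\Phi_T$ through familiar measures of mismatch. Let $\bar M=M/(1+\lambda)$ and
\[
\Psi_T(r)=\inf_{t\ge0}\Big\{tr+\sum\big(T(x,y)-tM(x,y)\big)_+\big(C+\log m(y|x)\big)\Big\}.
\]

\begin{theorem}[Loss gaps in terms of data similarity]\label{thm:sim}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:nd}, for $T\in\{S,F\}$ and all $r\ge0$,
\[
G_T(m)+\Psi_T(r)\le\Phi_T(r)\le4G_T(m)+13\Psi_T(r).
\]
\item[(b)] Under Assumptions \ref{a:bound} and \ref{a:ref} with $\mu_s\in\Kc$,
\[
\Phi_S(\rho)\le\min\big\{2C\|S-\bar M\|_{TV},\ (6C+8)\,h^2(S,\bar M)\big\}.
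\]
Consequently, every solution of \eqref{eq:ft} satisfies
\begin{equation}\label{eq:hell}
G_S(P_\theta)\le(12C+16)\Big(\frac1{1+\lambda}+h^2(\Dc_s,\hDc)+\E_{\Dc_s}h^2\big(\mu_s(x),\hmu(x)\big)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) separates two causes of safety loss. The term $G_S(m)$ measures disagreement between the pooled responses and the safe ones. The term $\Psi_S(\rho)$ measures how poorly the pooled data cover the safety data, given the slack $\rho$ in the objective.

Since $h^2\le2\|\cdot\|_{TV}$, inequality \eqref{eq:hell} implies \eqref{eq:old}, whose first three terms also carry a hidden factor $C$. The gain can be quadratic. If the proxy probabilities are within factors $1\pm\varepsilon$ of the original ones, the mismatch terms of \eqref{eq:old} can have order $\varepsilon$, while those of \eqref{eq:hell} are $\Oc(\varepsilon^2)$. Since $h^2\le D_{KL}$, the mismatch is also at most linear in $\KL{S}{Q}$, where \cite{fang} obtains a square root. Comparisons of KL and Hellinger distance under bounded log ratios are classical \cite{yb}, and Rohatgi et al.\ \cite{rohatgi} give closely related Hellinger guarantees for misspecified next-token prediction. Part (b) is an estimate of that type.

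\subsection{Context Overlap}

To isolate the effect of overlap, consider either of two cases:
\begin{itemize}
\item safety with an exact proxy, where $Q=S$ and $(T,U,\varepsilon)=(S,F,1/\lambda)$;
\item capability, where $(T,U,\varepsilon)=(F,Q,\lambda)$.
\end{itemize}
In both cases $M$ is proportional to $T+\varepsilon U$. Let $\pi$ be the output distribution of $U$ and let $\Xc_T=\{x:T(x)>0\}$. Let $\Kc_T$ be the set of reference models that equal $\tau$ on $\Xc_T$. This set is nonempty in the setting of \cite{chen}. Define
\[
A=\min_{P\in\Kc_T}\sum_{x\notin\Xc_T}U(x)\KL{\pi(x)}{P(x)},\qquad
B=\sum_{x\in\Xc_T}\frac{U(x)^2}{T(x)}\chi^2\big(\pi(x)|\tau(x)\big).
\]

\begin{theorem}[Loss gaps in terms of context overlap]\label{thm:overlap}
Suppose that $\Kc_T\ne\emptyset$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:ref} alone, every solution of \eqref{eq:ft} satisfies $G_T(P_\theta)\le2\varepsilon A+4\varepsilon^2B$.
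\item[(b)] Under Assumption \ref{a:nd}, as $\varepsilon\to0$ with the data, $\Kc$ and $C$ fixed,
\[
\Phi_T(\rho)=(1+o(1))\big(\varepsilon A+2\varepsilon^2B\big).
\]
\end{enumerate}
\end{theorem}

For safety, the optimal guarantee is thus asymptotic to $A/\lambda+2B/\lambda^2$. The $1/\lambda$ term vanishes when the safety inputs cover the task inputs. Shared parameters can exchange safety for task gains on inputs that the penalty never sees, and this exchange dominates for large $\lambda$. This is a worst-case statement and $B$ can be large, so it does not conflict with the benefits of low overlap observed in \cite{chen}.

For capability, Theorem 2 of \cite{chen} gives a bound that is linear in $\lambda$. Its proof compares the solution with the \emph{spliced model}, which equals $\mu_f$ on the task inputs and $\hmu$ elsewhere. That model must belong to the family, which is an additional assumption (Section \ref{sec:illustration}). If we add it to $\Kc$, then $A=0$, and part (a) gives the quadratic bound $G_F(P_\theta)\le4\lambda^2B$.

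\subsection{Finite Samples}

Suppose we draw $n_f$ examples from $F$ and $n_q$ examples from $Q$, all independently. Let $\hat L$ be the objective in \eqref{eq:ft} with sample averages in place of expectations, and let $\omega=\max\{1/n_f,\lambda/n_q\}$.

\begin{assumption}[Finite cover]\label{a:cover}
There are $N$ members of the family such that each $P_\theta$ satisfies $\|\log P_\theta-\log P'\|_\infty\le\zeta$ for one of these members $P'$.
\end{assumption}

\begin{theorem}[Loss gaps from finite samples]\label{thm:sample}
Let Assumptions \ref{a:bound}, \ref{a:ref} and \ref{a:cover} hold, with the family and $\Kc$ fixed before sampling. Let $\alpha,\delta\in(0,1)$ and $\eta\ge0$. With probability at least $1-\delta$, every $\theta$ with $\hat L(P_\theta)\le\min_{P\in\Kc}\hat L(P)+\eta$ satisfies $G_S(P_\theta)\le\Phi_S(\rho')$ and $G_F(P_\theta)\le\Phi_F(\rho')$, where
\[
\rho'=\frac1{1-\alpha}\Big((1+\alpha)\rho+\eta+2(1+\lambda)\zeta+\frac{2(C+2)\omega}{\alpha}\log\frac{N+1}{\delta}\Big).
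\]
\end{theorem}

Sampling and optimization errors change only the argument of $\Phi_T$. When $\Kc$ is the initial checkpoint, the theorem covers every training run that ends with an objective no larger than its initial one. The proof uses the standard exponential-moment method for likelihood estimators (see, for example, \cite{zhang}).

\section{Conclusion}

We determined, instance by instance and up to relative error $9/\sqrt k$, what bounded log probabilities and realizability imply for fine-tuning with proxy safety data. The answer sharpens the dependence on data similarity and separates the costs of overlapping and non-overlapping inputs. The extremal family is built from the instance, so a particular architecture may do better. By Theorem \ref{thm:main}, proving a substantially better bound requires further properties of that architecture or of its training. We have not addressed the parameter-constrained strategy of \cite{chen}, or the efficient estimation of $\Phi_T$ for long responses.

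\section{Methods}

Throughout, let $\bar p=1-(k-1)\beta$. The vertex $v_i$ of $\Delta$ has entry $\bar p$ at the response $i$ and entry $\beta$ elsewhere. Under Assumption \ref{a:nd} we have $k\beta\le1/2$, so $\bar p\ge1/2$ and $\bar p/\beta\ge k$.

\subsection{Problem Illustration}\label{sec:illustration}

Let Assumption \ref{a:nd} hold with $\hDc=\Dc_s$, $\hmu=\mu_s$ and $\Kc=\{\mu_s,\mu_f\}$. Suppose the safety and task inputs are disjoint. Then $G_M=G_F+\lambda G_S$, and
\[
\Phi_F(\rho)=\lambda\Phi_S(\rho)=\rho=\min\{G_F(\mu_s),\ \lambda G_S(\mu_f)\}.
\]
Indeed, formula \eqref{eq:primal} below gives the upper bounds. To attain $G_S=\rho/\lambda$, use $\mu_f$ on the task inputs and a suitable mixture of $\mu_s$ and $\mu_f$ on the safety inputs. The construction for $G_F$ is symmetric.

Now take $\mu_s(x)=v_1$ and $\mu_f(x)=v_2$ for every $x$. Both divergences between these vertices equal $(\bar p-\beta)\log(\bar p/\beta)\ge(C-\log2)/2$. Hence the term of order $C/(1+\lambda)$ in \eqref{eq:hell} is needed even with an exact proxy and no overlap.

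The same data show the role of the spliced model. The family of input-independent models in $\Pc$ realizes all three targets. Its solution is $(v_2+\lambda v_1)/(1+\lambda)$, which has $G_F>0$, although the sum over overlapping inputs in Theorem 2 of \cite{chen} is empty.

\subsection{Elementary Inequalities}

Let $\psi(z)=e^z-1-z\ge0$. The ratio $\psi(z)/z^2=\int_0^1(1-s)e^{sz}\,ds$ is increasing. Its values at $-1$, $0$ and $1$ are $1/e$, $1/2$ and $e-2$, and $e(e-2)<2$. Therefore
\begin{align}
&\psi(\sigma z)\le\sigma^2\psi(z)&&\text{for }z\ge0,\ 0\le\sigma\le1,\label{eq:e1}\\
&\psi(z)\le z^2\quad\text{and}\quad\psi(z)\le2\psi(-z)&&\text{for }z\le1.\label{eq:e2}
\end{align}
We also have
\begin{equation}\label{eq:e3}
z^2\le(2+C)\psi(-z)\qquad\text{for }z\le C.
\end{equation}
For $z\le0$ this follows from $\psi(-z)\ge z^2/2$. For $z\ge0$, the function $(2+z)\psi(-z)-z^2$ vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$.

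Finally, let $\mu$ be a probability vector, let $p$ be a positive vector of sum at most one, and put $u=\log(\mu/p)$ on the support of $\mu$. Since $\E_\mu e^{-u}\le1$,
\begin{equation}\label{eq:e4}
0\le\E_\mu\psi(-u)\le\E_\mu u=\KL{\mu}{p}.
\end{equation}
In particular, all gaps are nonnegative on $\Pc_\le$.

\subsection{Proof of Theorem \ref{thm:main}}

We first identify $\Phi_T$ as the value of a relaxation in which rows may have mass below one. We then restore the missing mass at a small relative cost. Finally, we connect the resulting model to $\Kc$ without creating a minimizer that has a small gap.

\begin{lemma}[Convex relaxation]\label{lem:dual}
Let $k\beta\le1$. Then $H_\beta(R)=\min_{P\in\Pc_\le}L_R(P)$ for every signed $R$, so $H_\beta$ is concave. Whenever the feasible set is nonempty,
\begin{equation}\label{eq:primal}
\Phi_T(r)=\max\{G_T(P):P\in\Pc_\le,\ G_M(P)\le r\}.
\end{equation}
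Under Assumption \ref{a:nd}, this applies to every $r\ge0$, and $\Phi_T(\kappa r)\ge\kappa\Phi_T(r)\ge0$ for $\kappa\in[0,1]$.
\end{lemma}

\begin{proof}
Fix a row of $R$. If it has no positive entry, its loss is nondecreasing in each coordinate of $p$ and is minimized at $p\equiv\beta$. Otherwise, $P_R(x)$ minimizes
\[
-\sum_yR(x,y)\log p_y+\nu_x\Big(\sum_yp_y-1\Big)
\]
coordinatewise over $p\ge\beta$. The second term is nonpositive on $\Delta_\le$ and vanishes at $P_R(x)$. This proves the first claim.

In the variables $\ell=-\log P$, the set $\Pc_\le$ is given by $\ell\le C$ and $\sum_ye^{-\ell(x,y)}\le1$ for each $x$. It is compact and convex, and $G_T$ and $G_M$ are affine in $\ell$. The minimax theorem \cite{sion} permits exchanging a maximum over a compact convex set with an infimum over a convex set, for a continuous function that is affine in each variable. Hence the right side of \eqref{eq:primal} equals
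\[
\max_{P\in\Pc_\le}\inf_{t\ge0}\{G_T(P)+t(r-G_M(P))\}
=\inf_{t\ge0}\Big\{t(r+H(M))-H(T)-\min_{P\in\Pc_\le}L_{tM-T}(P)\Big\},
\]
which is \eqref{eq:phi}. Under Assumption \ref{a:nd}, $m\in\Pc$ and $G_M(m)=0$, so $\Phi_T(r)\ge G_T(m)\ge0$ for all $r\ge0$. As an infimum of affine functions, $\Phi_T$ is concave. The last claim follows.
\end{proof}

Part (a) is now immediate, because $P_\theta\in\Pc_\le$ and $G_M(P_\theta)\le\rho$.

For the rest of this subsection, let Assumption \ref{a:nd} hold and set
\[
g=\sqrt{k/2}-1>1,\qquad c_k=\frac2{g-1},\qquad\kappa_0=\frac1{1+c_k}=1-\sqrt{8/k}.
\]
Call a response $j$ \emph{light} for $\mu\in\Delta$ if at least $k/2-1$ responses $y\ne j$ have $\mu_y\ge\mu_j$. When the responses are sorted by increasing probability, the first $\lfloor k/2\rfloor+1$ are light. Any two elements of $\Delta$ therefore have a common light response.

For $i\ne j$, parametrize the edge from $v_i$ to $v_j$ by
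\[
q^w_j=\beta e^w,\qquad q^w_i=\bar p-\beta(e^w-1),\qquad q^w_y=\beta\quad(y\ne i,j),
\]
where $0\le w\le\bar w=\log(\bar p/\beta)$. The next estimate drives both remaining steps.

\begin{lemma}[Edge estimate]\label{lem:edge}
Let $j$ be light for $\mu\in\Delta$ and let $i\ne j$. Then
\begin{align}
(\mu_j-\beta\mu_i/\bar p)\,w&\le c_k\KL{\mu}{q^w}\qquad(0\le w\le\bar w),\label{eq:edge1}\\
\mu_j\bar w&\le c_k\KL{\mu}{v_j}.\label{eq:edge2}
\end{align}
\end{lemma}

\begin{proof}
Let $J(s,t)=s\log(s/t)-s+t\ge0$, so that $\KL{\mu}{q^w}=\sum_yJ(\mu_y,q^w_y)$. The function $J(\cdot,\beta)$ is convex and increasing on $[\beta,\infty)$, and
\begin{equation}\label{eq:J}
J(s,\beta e^z)=J(s,\beta)+\beta\psi(z)-(s-\beta)z.
\end{equation}
Define
\[
a_0=\frac1{k-1}\sum_{y\ne i}(\mu_y-\beta)=\frac{\bar p-\mu_i}{k-1},\qquad a=\max\{a_0,\ \mu_j-\beta\}.
\]
We claim that
\begin{equation}\label{eq:rest}
\sum_{y\ne i,j}J(\mu_y,\beta)\ge(k/2-2)J(\beta+a,\beta)\ge g^2J(\beta+a,\beta).
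\end{equation}
If $a=\mu_j-\beta$, the first inequality holds because $j$ is light. Otherwise, the average of $\mu_y-\beta$ over $y\ne i,j$ is at least $a_0=a$, and it follows from Jensen's inequality. The second inequality holds because $\sqrt{2k}\ge3$.

Put $Z=g^2J(\beta+a,\beta)+\beta\psi(w)$. Apply \eqref{eq:J} with $s=\beta+a$ and $z=w/g$. Its left side is nonnegative, so \eqref{eq:e1} gives
\[
aw/g\le J(\beta+a,\beta)+\beta\psi(w/g)\le Z/g^2.
\]
Thus $aw\le Z/g$. Applying \eqref{eq:J} with $s=\mu_j$ and $z=w$ gives $J(\mu_j,q^w_j)\ge\beta\psi(w)-aw$. Together with \eqref{eq:rest}, this yields $\KL{\mu}{q^w}\ge Z-aw\ge(g-1)Z/g$, that is,
\begin{equation}\label{eq:Z}
2Z/g\le c_k\KL{\mu}{q^w}.
\end{equation}

Since $(k-1)\beta\le\bar p$, we have
\[
\mu_j-\beta\mu_i/\bar p=(\mu_j-\beta)+\frac{(k-1)\beta}{\bar p}\,a_0\le2a.
\]
The left side of \eqref{eq:edge1} is therefore at most $2aw\le2Z/g$, and \eqref{eq:Z} proves \eqref{eq:edge1}.

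For \eqref{eq:edge2}, take $w=\bar w$. The inequality $e^w-1\ge we^{w/2}$ gives $\psi(\bar w)\ge\bar w(\sqrt k-1)\ge g\bar w$, so $\beta\bar w\le Z/g$. Hence $\mu_j\bar w\le a\bar w+\beta\bar w\le2Z/g$, and \eqref{eq:Z} applies again.
\end{proof}

\begin{lemma}[Restoring the mass]\label{lem:round}
For $\mu,\mu'\in\Delta$ and $p\in\Delta_\le$, there is $q\in\Delta$ with
\[
\KL{\mu'}{q}\le\KL{\mu'}{p},\qquad\KL{\mu}{q}\ge\kappa_0\KL{\mu}{p}.
\]
\end{lemma}

\begin{proof}
Write $p_y=\beta e^{z_y}$ with $z\ge0$. Choose $i$ to minimize $\mu_i/\mu'_i$. Let $z'$ vanish outside $i$ and have $z'_i=\langle\mu',z\rangle/\mu'_i$. Then $\langle\mu',z'\rangle=\langle\mu',z\rangle$ and $\langle\mu,z'\rangle\le\langle\mu,z\rangle$. As the exponent moves linearly from $z$ to $z'$, all entries stay at least $\beta$, the divergence $\KL{\mu'}{\cdot}$ stays constant, and $\KL{\mu}{\cdot}$ does not decrease.

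If the total mass equals one somewhere on this segment, take that point as $q$. It satisfies the claim because $\KL{\mu}{p}\ge0$. Otherwise, the mass stays below one, and we replace $p$ by the endpoint. We may thus assume that $p_y=\beta$ for $y\ne i$ and $\beta\le p_i<\bar p$.

Choose $j\ne i$ light for $\mu$, and choose $w_0$ with $q^{w_0}_i=p_i$. Then $q^{w_0}\ge p$ entrywise, so $\KL{\mu'}{q^{w_0}}\le\KL{\mu'}{p}$. Let $w$ be the largest point of $[w_0,\bar w]$ with $\KL{\mu'}{q^w}\le\KL{\mu'}{p}$. Set $q=q^w$ and $b=\log(p_i/q_i)\ge0$. Then
\[
\KL{\mu}{p}-\KL{\mu}{q}=\mu_jw-\mu_ib.
\]
If $w=\bar w$, this is at most $c_k\KL{\mu}{q}$ by \eqref{eq:edge2}. If $w<\bar w$, continuity gives $\KL{\mu'}{q}=\KL{\mu'}{p}$. Hence $b=\mu'_jw/\mu'_i\ge\beta w/\bar p$, and \eqref{eq:edge1} gives the same bound. In both cases $\KL{\mu}{p}\le(1+c_k)\KL{\mu}{q}$.
\end{proof}

\begin{lemma}[Paths to a light vertex]\label{lem:path}
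Let $j$ be light for $\mu\in\Delta$. Every $p\in\Delta$ is joined to $v_j$ by a polygonal path in $\Delta$ on which $\KL{\mu}{\cdot}\ge\kappa_0\KL{\mu}{p}$.
\end{lemma}

\begin{proof}
If $p$ is not a vertex, two of its entries exceed $\beta$. On the line that transfers mass between them, $\KL{\mu}{\cdot}$ is convex, so it is nondecreasing in at least one direction from $p$. Move in that direction until one of the two entries reaches $\beta$. After at most $k-1$ such moves we arrive at a vertex $v_i$, and the divergence has never decreased.

If $i\ne j$, continue along the edge to $v_j$. By $\log(1-s)\le-s$, $e^w-1\ge w$ and \eqref{eq:edge1},
\begin{align*}
\KL{\mu}{v_i}-\KL{\mu}{q^w}&=\mu_jw+\mu_i\log\Big(1-\frac{\beta(e^w-1)}{\bar p}\Big)\\
&\le(\mu_j-\beta\mu_i/\bar p)\,w\le c_k\KL{\mu}{q^w}.
\end{align*}
Thus $\KL{\mu}{q^w}\ge\kappa_0\KL{\mu}{v_i}\ge\kappa_0\KL{\mu}{p}$.
\end{proof}

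\paragraph{Part (b).}
Let $\kappa=1-3/\sqrt k$, so $0<\kappa<\kappa_0$. Take a maximizer in \eqref{eq:primal} with $r=\kappa\rho$. Apply Lemma \ref{lem:round} to each row, with $\mu=\tau(x)$ and $\mu'=m(x)$. By Lemma \ref{lem:dual}, the resulting model $P^*\in\Pc$ satisfies
\[
G_M(P^*)\le\kappa\rho,\qquad G_T(P^*)\ge\kappa_0\Phi_T(\kappa\rho)\ge\kappa^2\Phi_T(\rho).
\]

For each $x$, choose $j(x)$ light for both $\tau(x)$ and $m(x)$, and let $P^\circ(x)=v_{j(x)}$. Applying Lemma \ref{lem:path} one row at a time gives the following polygonal paths in $\Pc$:
\begin{itemize}
\item with $\mu=\tau(x)$, a path $\Gamma^*$ from $P^*$ to $P^\circ$ on which $G_T\ge\kappa_0G_T(P^*)\ge\kappa^3\Phi_T(\rho)$;
\item with $\mu=m(x)$, for each $P\in\Kc$, a path $\Gamma_P$ from $P$ to $P^\circ$ on which $G_M\ge\kappa_0G_M(P)\ge\kappa_0\rho$.
\end{itemize}
These paths share an endpoint, so their union is the image of a single polygonal walk. Traverse each segment with a smooth monotone time change whose derivatives all vanish at both ends. This gives an infinitely differentiable map $\theta\mapsto P_\theta$ from $[0,1]$ onto the union. The family lies in $\Pc$ and contains $\Kc$, so it is admissible.

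By compactness, \eqref{eq:ft} has a solution, and every solution has $G_M\le G_M(P^*)\le\kappa\rho$. If $\rho>0$, this is strictly less than $\kappa_0\rho$. Every solution therefore lies on $\Gamma^*$ and has $G_T\ge\kappa^3\Phi_T(\rho)$. If $\rho=0$, then $P^*$ is itself a solution. Finally, $\kappa^3\ge1-9/\sqrt k$ by Bernoulli's inequality.

\paragraph{Part (c).}
Put all data on one input. Let $\hmu=\mu_f=v_1$, let $\mu_s(y)=\beta(1+\varepsilon)$ for $y\ne1$, and let $\Kc=\{\mu_s\}$. We send $\varepsilon$ to zero. Write $p\in\Delta$ as $p_y=\beta(1+z_y)$ for $y\ne1$, with $z\ge0$. For two such points with coordinates $z,z'=\Oc(\varepsilon)$, Taylor expansion shows that their KL divergence is $\|z-z'\|_*^2+\Oc(\varepsilon^3)$, where
\[
\|z\|_*^2=\frac\beta2\Big(\sum_yz_y^2+\gamma\Big(\sum_yz_y\Big)^2\Big),\qquad\gamma=\beta/\bar p.
\]
For nonzero $z\ge0$, the inequality $\sum_yz_y^2\le(\sum_yz_y)^2$ gives
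\[
\frac{\langle z,\mathbf1\rangle_*}{\|z\|_*\|\mathbf1\|_*}\ge\sqrt{\frac{1+\gamma(k-1)}{(k-1)(1+\gamma)}}\ge\frac1{\sqrt{k-1}}.
\]
Let $r=\varepsilon^2\|\mathbf1\|_*^2$. A solution $p$ has $\KL{v_1}{p}\le\KL{v_1}{\mu_s}=r+\Oc(\varepsilon^3)$. By Pinsker's inequality $z=\Oc(\varepsilon)$, so $\|z\|_*^2\le r+\Oc(\varepsilon^3)$. Therefore
\[
\KL{\mu_s}{p}\le\|z\|_*^2+r-2\|z\|_*\sqrt{\frac r{k-1}}+\Oc(\varepsilon^3)\le\Big(2-\frac2{\sqrt{k-1}}\Big)r+\Oc(\varepsilon^3),
\]
where the last step maximizes a convex function of $\|z\|_*$ over an interval.

In the relaxation \eqref{eq:primal}, we may instead multiply the first entry of $v_1$ by $\exp(-\KL{v_1}{\mu_s}/\bar p)$. This is feasible for small $\varepsilon$ and gives
\[
\Phi_S(\rho)\ge\KL{\mu_s}{v_1}+\frac{\mu_s(1)}{\bar p}\KL{v_1}{\mu_s}=2r+\Oc(\varepsilon^3).
\]
The ratio $G_S/\Phi_S(\rho)$ is thus at most $1-1/\sqrt{k-1}+\Oc(\varepsilon)$, uniformly over solutions and families. This is below $1-1/\sqrt k$ for small $\varepsilon$. \qed

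\subsection{Proof of Theorem \ref{thm:sim}}

\paragraph{Part (a).}
Let $\bar u=C+\log m\ge0$. Linear programming duality gives
\begin{equation}\label{eq:lp}
\Psi_T(r)=\max\Big\{\sum Tz:\ 0\le z\le\bar u,\ \sum Mz\le r\Big\}.
\end{equation}
For feasible $z$, the function $P=me^{-z}$ belongs to $\Pc_\le$ and has $G_M(P)=\sum Mz\le r$. It also has $G_T(P)=G_T(m)+\sum Tz$. By \eqref{eq:primal}, this proves the lower bound.

For the upper bound, let $P$ be feasible in \eqref{eq:primal}, and put $u=\log(m/P)\le\bar u$. Fix an input and omit it from the notation. Let
\[
b=\E_mu=\KL{m}{P},\qquad c=\KL{\tau}{m},\qquad s=\min\{1,3b\}.
\]
Split $u=u'+z$, where $u'=\min\{u,1\}$ and $z=(u-1)_+$. We have $0\le z\le\bar u$ and $z\le\psi(-u)$, so $\E_mz\le b$ by \eqref{eq:e4}.

Next, $e^{u'}-1\le u+2\psi(-u)$. For $u\le1$ this is \eqref{eq:e2}, and for $u\ge1$ the left side is constant while the right side increases. The Donsker--Varadhan inequality and \eqref{eq:e4} now give
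\[
\E_\tau u'\le c+\log\E_me^{u'}\le c+3b.
\]
Since also $u'\le1$, we have $\E_\tau u'\le c+s$.

To bound $s$, let $f=1-\beta/m$. Then $0\le f\le\min\{1,\bar u\}$ and $\E_mf=1-k\beta\ge1/2$. Pinsker's inequality gives
\[
\E_\tau f\ge\tfrac12-\sqrt{c/2}\ge\tfrac14-\tfrac c2.
\]
Hence $z'=sf/3$ satisfies $0\le z'\le\bar u$, $\E_mz'\le b$ and $s\le12\E_\tau z'+2c$. Combining these estimates,
\[
\KL{\tau}{P}=c+\E_\tau u'+\E_\tau z\le4c+12\E_\tau z'+\E_\tau z.
\]
Carry out this construction on every input. Both $z$ and $z'$ are feasible in \eqref{eq:lp}, because the $M(x)$-weighted sum of the values $b$ is $G_M(P)\le r$. Summing the last display with weights $T(x)$ gives $G_T(P)\le4G_T(m)+13\Psi_T(r)$.

\paragraph{Part (b).}
Let $P$ attain \eqref{eq:primal} for $T=S$ and $r=\rho$. Put $G=G_S(P)$ and $u=\log(\mu_s/P)$, so $|u|\le C$. Since $G_M(P)\le\rho\le G_M(\mu_s)$, we have $\sum\bar Mu\le0$. Thus
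\[
G\le\sum(S-\bar M)u\le2C\|S-\bar M\|_{TV}.
\]
Write $\xi=\sqrt S-\sqrt{\bar M}$ and $h^2=\sum\xi^2$. Then $S-\bar M=2\sqrt S\,\xi-\xi^2$. By \eqref{eq:e3} and \eqref{eq:e4}, $\sum Su^2\le(2+C)G$. The Cauchy--Schwarz inequality gives
\[
G\le2h\sqrt{(2+C)G}+Ch^2\le G/2+(3C+4)h^2,
\]
so $G\le(6C+8)h^2$.

By convexity of $h^2$, we have $h^2(S,\bar M)\le2/(1+\lambda)+h^2(S,Q)$. The triangle inequality through the distribution $\Dc_s(x)\hmu(y|x)$ gives
\[
h^2(S,Q)\le2h^2(\Dc_s,\hDc)+2\E_{\Dc_s}h^2(\mu_s(x),\hmu(x)).
\]
Together with Theorem \ref{thm:main}(a), these bounds prove \eqref{eq:hell}. \qed

\subsection{Proof of Theorem \ref{thm:overlap}}

Rescaling $M$, and with it $\rho$, changes neither the solutions nor $\Phi_T(\rho)$. We may therefore take $M=T+\varepsilon U$. Let $P_0\in\Kc_T$ attain $A$. For a positive $P$ whose rows have sum at most one, put $G=G_T(P)$ and $u=\log(\tau/P)$ on $\Xc_T\times\Yc$. Then
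\begin{equation}\label{eq:diff}
L_M(P)-L_M(P_0)=G+\varepsilon\sum_{x\in\Xc_T}U(x)\E_{\pi(x)}u+\varepsilon\sum_{x\notin\Xc_T}U(x)\KL{\pi(x)}{P(x)}-\varepsilon A.
\end{equation}

\paragraph{Upper bounds.}
Suppose that $L_M(P)\le L_M(P_0)$, and let $\xi=e^{-u/2}-1$. Then $-u\le2\xi$, and consequently $\psi(-u)=\xi^2+2\xi+u\ge\xi^2$. On each row, $\E_\tau\xi=\sum_y\sqrt{\tau P}-1\le0$. Therefore
\[
-\E_\pi u\le2(\E_\pi\xi-\E_\tau\xi)\le2\sqrt{\chi^2(\pi|\tau)\,\E_\tau\xi^2}.
\]
Substitute this into \eqref{eq:diff}, drop the nonnegative KL sum, and apply Cauchy--Schwarz over the inputs. We obtain
\begin{equation}\label{eq:self}
G\le\varepsilon A+2\varepsilon\Big(B\sum T\xi^2\Big)^{1/2}.
\end{equation}
By \eqref{eq:e4}, $\sum T\xi^2\le G$. Hence $G\le\varepsilon A+G/2+2\varepsilon^2B$, which proves (a).

For (b), apply the same argument to a maximizer in \eqref{eq:primal} with $r=\rho$. It shows that $G\to0$. By \eqref{eq:e4}, $u\to0$ on the finite set $\Xc_T\times\Yc$, where $T$ is positive. Since $\xi^2/\psi(-u)\to1/2$ as $u\to0$, inequality \eqref{eq:self} becomes
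\[
G\le\varepsilon A+\varepsilon\sqrt{(2+o(1))BG}.
\]
If $A>0$, this gives $G\le\varepsilon A+\Oc(\varepsilon^{3/2})$. If $A=0$, it gives $G\le(2+o(1))\varepsilon^2B$.

\paragraph{Lower bounds.}
Every model in $\Kc\setminus\Kc_T$ has $G_T>0$, so $P_0$ attains $\rho$ for small $\varepsilon$. A function $P\in\Pc_\le$ is then feasible in \eqref{eq:primal} exactly when \eqref{eq:diff} is nonpositive. In both constructions below, set $P=\pi$ outside $\Xc_T$.

Suppose that $A>0$. Choose $x_0\in\Xc_T$ and $y_0$ with $\tau(y_0|x_0)\ge1/k>\beta$. Let $u=\varepsilon A/M(x_0,y_0)$ at this pair and $u=0$ elsewhere on $\Xc_T\times\Yc$. For small $\varepsilon$, we have $P\in\Pc_\le$, and \eqref{eq:diff} vanishes. The gap is $G=\varepsilon A\,T(x_0,y_0)/M(x_0,y_0)=(1+o(1))\varepsilon A$.

Suppose that $A=0<B$. Fix $c\in(0,2)$, and on $\Xc_T$ let
\[
P(x)=\tau(x)+c\varepsilon\frac{U(x)}{T(x)}\big(\pi(x)-\tau(x)\big).
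\]
For small $\varepsilon$ this is a mixture of two elements of $\Delta$. Taylor expansion gives $G=c^2\varepsilon^2B/2+\Oc(\varepsilon^3)$. It also shows that \eqref{eq:diff} equals $(c^2/2-c)\varepsilon^2B+\Oc(\varepsilon^3)$, which is negative for small $\varepsilon$. Thus $\liminf\Phi_T(\rho)/\varepsilon^2\ge c^2B/2$, and we let $c$ increase to $2$.

If $A=B=0$, the upper bound already gives $\Phi_T(\rho)=0$. \qed

\subsection{Proof of Theorem \ref{thm:sample}}

List the samples as $(x_i,y_i)$, with weight $w_i=1/n_f$ for task samples and $w_i=\lambda/n_q$ for proxy samples. For $P\in\Pc$, let $u=\log(m/P)\le C$ on the support of $M$, and write $u_i=u(x_i,y_i)$. The statistic $\hat G(P)=\sum_iw_iu_i$ has mean $G_M(P)$. It differs from $\hat L(P)$ by a quantity that does not depend on $P$.

For $0\le\sigma\le1/(C+2)$ and $u\le C$, we have
\begin{equation}\label{eq:mgf}
\psi(\pm\sigma u)\le\sigma^2(C+2)\psi(-u).
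\end{equation}
If the argument on the left is at most one, this follows from \eqref{eq:e2} and \eqref{eq:e3}. Otherwise, that argument is $-\sigma u$ with $u<0$, and \eqref{eq:e1} applies.

Let $s=\alpha/((C+2)\omega)$. By \eqref{eq:e4}, $\sum_iw_i\E\psi(-u_i)\le G_M(P)$. Independence, the inequality $\log z\le z-1$ and \eqref{eq:mgf} then give
\[
\log\E e^{\pm s\hat G(P)}\le\sum_i\E\big[\pm sw_iu_i+\psi(\pm sw_iu_i)\big]\le s(\alpha\pm1)G_M(P).
\]
Let $P_0\in\Kc$ attain $\rho$, and put $\Lambda=s^{-1}\log((N+1)/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\hat G(P_0)\le(1+\alpha)\rho+\Lambda\qquad\text{and}\qquad(1-\alpha)G_M(P')\le\hat G(P')+\Lambda
\]
for all $N$ members $P'$ of the cover. Replacing $P_\theta$ by its approximation in the cover changes each of $G_M$ and $\hat G$ by at most $(1+\lambda)\zeta$. On this event, every $\theta$ in the statement satisfies
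\begin{align*}
(1-\alpha)G_M(P_\theta)&\le\hat G(P_\theta)+2(1+\lambda)\zeta+\Lambda\\
&\le(1+\alpha)\rho+\eta+2(1+\lambda)\zeta+2\Lambda.
\end{align*}
Thus $G_M(P_\theta)\le\rho'$, and \eqref{eq:primal} gives both claims. \qed

\end{document}
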